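# Approximation Thresholds for Conditional Risk Minimization under the Hierarchical Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Goh and Jaillet (2016) showed that linear programming minimizes the estimated conditional Hierarchical loss exactly on a tree of labels, and remarked that their exactness results extend to mutual exclusion constraints. We determine how far the extension goes for the sibling-weighted Hierarchical loss. Given a weighted list of feasible labels with Bayes risk $\beta$, a rounding algorithm achieves risk at most $\phi(\beta)$ for an explicit curve $\phi$, and every point of this curve is optimal in polynomial time. The best approximation ratio is $8/7$, and the best bound on the excess risk is $(\sqrt2-1)/4$. For methods that see only the conditional risk function, up to an arbitrarily small constant worst-case error, the threshold ratio is $4/3$. It is at least $6/5$ even when that function is known exactly. On directed acyclic hierarchies, the best achievable risk is $(1+o(1))\beta\ln(1/\beta)$ as $\beta\to0$. The lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$, and those for trees use hardness theorems for independent sets from 2026 preprints.

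## 1 Introduction

Label taxonomies often carry two kinds of constraints. A label implies its parent, and some pairs of labels cannot occur together. A predictor should respect both. Its errors are commonly measured by the Hierarchical loss, which charges only the first mistake on each path from the root.

Estimated conditional risk minimization (ECRM), proposed by Goh and Jaillet (2016), handles such problems in two steps. It estimates the conditional risk $R(y|x)=\mathbb E[\ell(y,Y)\mid X=x]$, and then minimizes the estimate over feasible outputs. For the Hierarchical loss on a tree, they prove that the second step is a linear program with integral vertices. They also apply this loss to directed acyclic graphs (DAGs) in experiments, and they state without proof that their exactness results extend to mutual exclusion constraints. Two questions follow.

1. *With exclusions, or on a DAG, how close to the Bayes risk can a polynomial-time predictor come?*
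2. *Is anything lost by reducing the training data to a conditional risk function?*

For trees with exclusions and the sibling-weighted loss, we settle the first question at every value $\beta$ of the Bayes risk. The answer is

$$
\phi(\beta)=\begin{cases}\dfrac87\,\beta, & 0\le\beta\le \frac{7}{10},\\[2mm] \beta+\dfrac{\sqrt{2-(4\beta-3)^2}-1}{4}, & \frac7{10}\le\beta\le1.\end{cases}\tag{1}
$$

The upper bound comes from rounding the linear program toward a training label (Section 2). The lower bound holds even when the label distribution is given explicitly and has constant-size support (Section 3).

The answer to the second question is yes. Although the conditional risk function determines the Bayes prediction, an efficient algorithm that sees only this function has a strictly worse guarantee at every $\beta\in(0,1)$. Its ratio is at least $6/5$. If it must tolerate a small constant error in the function, the threshold is $4/3$ (Section 3).

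We then give learning guarantees whose sampling error does not depend on the number of labels (Section 4). Finally, we show that the optimal ratio on DAGs grows as $\ln(1/\beta)$ when $\beta\to0$ (Section 5). All optimality claims assume $\mathrm{NP}\ne\mathrm{RP}$. They rely on the graph hardness theorems stated in Appendix A.1, three of which depend on recent preprints.

## 2 Rounded Conditional Risk Minimization

### 2.1 Preliminaries

Until Section 5, $G$ is a tree on $\{1,\dots,d\}$ with root $s$, and $\mathcal E$ is a set of pairs of nodes. We call node $j$ *on* if $y_j=1$. Define

$$
\mathcal Y_0=\{y\in\{0,1\}^d: y_j\le y_k\text{ whenever $k$ is the parent of $j$}\},
$$
$$
\mathcal Y=\{y\in\mathcal Y_0: y_j+y_k\le1\text{ for all }\{j,k\}\in\mathcal E\}.
$$

Both labels and predictions lie in $\mathcal Y$. The same inequalities define a polytope $\mathcal Z\subseteq[0,1]^d$. The loss is

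$$
\ell(y,y')=\sum_j c_j\,\mathbf 1\big(y_j\ne y'_j,\ y_k=y'_k\ \forall k\in\mathcal Q(j)\big),
$$

where $\mathcal Q(j)$ is the set of proper ancestors of $j$. The weights are the sibling weights: $c_s=1$, and each node divides its weight equally among its children.

When $x$ is fixed, we write $R(y)$ for $R(y|x)$ and $R^*=\min_{y\in\mathcal Y}R(y)$. For a function $g$ we put $\|g\|=\max_{y\in\mathcal Y_0}|g(y)|$. Numerical inputs to algorithms are rational.

Let $\pi=(j_1,\dots,j_D)$ be the random path that starts at $s$ and moves to a uniformly chosen child until it reaches a leaf. For $z\in\mathbb R^d$, set

$$
\delta_{\pi,t}(z)=z_{j_t}-z_{j_{t+1}}\quad(0\le t\le D),\qquad z_{j_0}:=1,\quad z_{j_{D+1}}:=0 .
$$

For $z\in\mathcal Z$, this is a probability vector in $t$. For $y\in\mathcal Y_0$, it is the point mass at the *level* $\tau_\pi(y)$, the number of nodes of $\pi$ that are on. Define

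$$
F(z,p)=1-\mathbb E_\pi\sum_t\delta_{\pi,t}(z)\,\delta_{\pi,t}(p),
$$

which is affine in each argument.

**Proposition 2.1.** *For $y,y'\in\mathcal Y_0$, we have $\ell(y,y')=\mathbb P_\pi(\tau_\pi(y)\ne\tau_\pi(y'))=F(y,y')$. Hence a label distribution with mean $p$ has risk $R(y)=F(y,p)$.*

*Proof.* The weight $c_j$ is the probability that $\pi$ visits $j$. Thus $\ell(y,y')$ is the expected number of penalized nodes on $\pi$. This number is one if $y$ and $y'$ differ on $\pi$, and zero otherwise. The last claim follows because $F(y,\cdot)$ is affine. ∎

We call $\delta_{\pi,\tau_\pi(y)}(p)$ the *accuracy* of $y$ on $\pi$. Its average over $\pi$ is $1-F(y,p)$.

### 2.2 Training

As in ECRM, the estimated risk is

$$
\hat R(y|x)=\sum_{i=1}^m w_i(x)\,\ell(y,y^{(i)}),
$$

where the weights depend on $x$ and the training inputs. This function is affine in $y$. We turn it into a vector $p\in\mathcal Z$ in one of two ways.

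**Averaging.** If the weights are nonnegative and sum to one, as nearest-neighbor weights do, take $p=\sum_iw_i(x)y^{(i)}$. Then $\hat R=F(\cdot,p)$.

**Projection.** For arbitrary weights, including kernel ridge weights, take $p\in\arg\min_{p\in\mathcal Z}\|F(\cdot,p)-\hat R\|$.

Projection is a linear program of polynomial size. Indeed, by total unimodularity of the hierarchy constraints, the maximum of an affine function $g$ over $\mathcal Y_0$ is the value of a linear program. Duality therefore expresses $\|g\|\le\eta$ by linear constraints on $\eta$, the coefficients of $g$, and auxiliary variables.

### 2.3 Prediction

Given $p\in\mathcal Z$ and a list $\mathcal U\subseteq\mathcal Y$, we predict as follows. Indicators, $\vee$ and $\wedge$ act coordinatewise.

1. Find a minimizer $z$ of $F(\cdot,p)$ over $\mathcal Z$. Denote the minimum by $v(p)$.
2. For $\theta\in(0,\frac12)$, let $y^-=\mathbf 1(z>1-\theta)$ and $y^+=\mathbf 1(z>\theta)$. Among the $O(d)$ resulting pairs, choose one that minimizes $F(y^-,p)+F(y^+,p)$.
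3. Write $[u]=y^-\vee(u\wedge y^+)$. Return a minimizer $\hat y$ of $F(\cdot,p)$ among $y^-$ and the vectors $[u]$ with $u\in\mathcal U$.

*Sample rounding* obtains $p$ by averaging and takes $\mathcal U$ to be the training labels. *Majority rounding* obtains $p$ by projection and takes $\mathcal U=\{\mathbf 1(p>\frac12)\}$. The latter uses the data only through $\hat R$.

### 2.4 Related Work

#### 2.4.1 Hierarchical classification

Cesa-Bianchi, Gentile and Zaniboni (2006) compute the Bayes prediction for the Hierarchical loss on trees. Bi and Kwok (2015) and Plaud et al. (2025) give Bayes decoders for other hierarchical losses. Deng et al. (2014) combine hierarchy and exclusion constraints, using junction trees for inference. The consistency theory of Ciliberto, Rosasco and Rudi (2020) covers our loss, but it assumes exact minimization.

The best earlier guarantee we know for trees with general exclusions comes from the argument of Cover and Hart (1967). By Proposition 2.1 and Jensen's inequality, a randomly drawn label has expected risk at most $2R^*-(R^*)^2$. We know of no earlier approximation threshold for this loss. Montanari (2015) showed, for a different problem, that reducing data to sufficient statistics can make estimation computationally hard.

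#### 2.4.2 Rounding and hardness

Our rounding has classical ingredients. Half-integral relaxations go back to Nemhauser and Trotter (1975). Hochbaum (1983) rounds them using a known coloring, and Hochbaum et al. (1993) round them toward a feasible solution, as $[u]$ does. Ailon, Charikar and Newman (2008) balance a rounded solution against an input sample in rank aggregation. What is specific here is that one label distribution supplies both the objective and the feasible solutions, and the curve $\phi$ comes from this link.

Kumar et al. (2011) and Guruswami, Sachdeva and Saket (2015) convert integrality gaps into hardness results, the latter while preserving a known coloring. We do this by a direct graph product. We also use the circle lemma of Katona (1972) and a splitting argument of Zhu (2011), and include their short proofs.

## 3 Computational Properties

The natural relaxation already fails with a single exclusion.

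**Example.** Attach two chains of two nodes to a root, and make the two leaves exclusive. Describe a label by its levels on the two paths. Take eleven labels: three copies of $(0,0)$, and two copies each of $(3,1)$, $(3,2)$, $(1,3)$ and $(2,3)$. On either path, levels $0,1,2,3$ have probabilities $\frac3{11},\frac2{11},\frac2{11},\frac4{11}$. A feasible output has accuracy $\frac3{11}$ if its root is off, and at most $\frac12(\frac4{11}+\frac2{11})$ otherwise. So $R^*=\frac{16}{22}$. The point $z=(\frac12,\dots,\frac12)\in\mathcal Z$ has value $\frac{15}{22}$.

Our first theorem bounds the loss from rounding.

**Theorem 3.1.** *For every tree and exclusion set, both algorithms return some $\hat y\in\mathcal Y$ in polynomial time. Sample rounding satisfies $F(\hat y,p)\le\phi(v(p))$. Majority rounding satisfies $F(\hat y,p)\le\frac43v(p)$.*

The function $\phi$ is nondecreasing. So if a label distribution is given as a weighted list, sample rounding has risk at most $\phi(R^*)$. This cannot be improved.

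**Theorem 3.2.** *Fix $\beta\in(0,1]$ and $\varepsilon>0$. Given a tree, an exclusion set and the empirical distribution of $m$ feasible labels, it is NP-hard to distinguish $R^*\le\beta$ from $R^*>\phi(\beta)-\varepsilon$. This holds with $m$ and the depth of the tree bounded in terms of $\beta$ and $\varepsilon$.*

From (1),

$$
\max_{0<\beta\le1}\frac{\phi(\beta)}{\beta}=\frac87,\qquad \max_{0\le\beta\le1}\big(\phi(\beta)-\beta\big)=\frac{\sqrt2-1}{4},
$$

with the second maximum at $\beta=\frac34$. Kernel ridge weights are equal and positive when all inputs equal $x$ and the kernel is positive at $(x,x)$. Theorem 3.2 therefore applies to the ECRM inference problem itself. Unless $\mathrm P=\mathrm{NP}$, no efficiently solvable formulation extends its exactness to general exclusions under this loss.

The choice of loss matters. Under the Hamming loss with nonnegative weights, the strict weighted majority vote is feasible and optimal, so Goh and Jaillet's remark is correct in that case.

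We next consider algorithms that no longer have the labels.

**Definition** (Risk-based decoder). A *risk-based decoder* is a polynomial-time, possibly randomized algorithm that receives $G$, $\mathcal E$ and the coefficients of an affine function $\hat R$, and returns some $\hat y\in\mathcal Y$. It *attains $\rho$ at $(\beta,\eta)$* if $\mathbb E R(\hat y)\le\rho$ for every tree, exclusion set and label distribution with $R^*\le\beta$, and every $\hat R$ with $\|\hat R-R\|\le\eta$.

**Theorem 3.3.** *Fix $\beta\in(0,1]$.*

1. *For every $\eta\ge0$, majority rounding attains $\min\{1,\frac43\beta+\frac{14}3\eta\}$ at $(\beta,\eta)$.*
2. *If $\mathrm{NP}\ne\mathrm{RP}$, then for every fixed $\eta>0$, no risk-based decoder attains a constant $\rho<\min\{1,\frac43\beta\}$ at $(\beta,\eta)$.*
3. *If $\mathrm{NP}\ne\mathrm{RP}$, no risk-based decoder attains a constant $\rho<\min\{1,\frac65\beta\}$ at $(\beta,0)$.*

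For $0<\beta<1$ we have $\phi(\beta)<\min\{1,\frac65\beta\}$. Keeping the labels is thus strictly better than knowing the risk function exactly. The labels exhibit a fractional coloring of the exclusion graph, whereas the risk function shows only that one exists. In part 2 the error is chosen in the worst case, and we do not claim that a particular regression method produces it.

## 4 Statistical Properties

Let $\mathfrak R(\hat h)=\mathbb E\,\ell(\hat h(X),Y)$, and let $\mathfrak R^*$ be the Bayes risk. Put $\eta(x)=\|\hat R(\cdot|x)-R(\cdot|x)\|$.

**Theorem 4.1.** *Fix a tree, an exclusion set and a training set. With arbitrary weights, majority rounding satisfies*

$$
\mathfrak R(\hat h)\le\tfrac43\mathfrak R^*+\tfrac{14}3\,\mathbb E_X\eta(X).
$$

*With nonnegative weights summing to one, sample rounding satisfies*

$$
\mathfrak R(\hat h)\le\phi(\mathfrak R^*)+\tfrac{15}7\,\mathbb E_X\eta(X).
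$$

*If the training samples are i.i.d., then conditionally on the training inputs,*

$$
\mathbb E\,\eta(x)\le\|w(x)\|_2+\Big\|\sum_iw_i(x)R(\cdot|x^{(i)})-R(\cdot|x)\Big\|.\tag{2}
$$

For example, suppose that the inputs lie in a unit cube of fixed dimension and that every $R(y|\cdot)$ is $1$-Lipschitz. With $k$-nearest-neighbor weights, the right side of (2) is at most $k^{-1/2}$ plus the distance from $x$ to its $k$th neighbor. Sample rounding then reaches expected risk $\phi(\mathfrak R^*)+\varepsilon$ with a sample size independent of $G$ and $\mathcal E$. This is the limit for efficient learning.

**Corollary 4.2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $\beta\in(0,1]$ and $\varepsilon>0$. No learner with feasible predictions, and with training and prediction time polynomial in $d$, has expected risk at most $\phi(\beta)-\varepsilon$ on all problems with $\mathfrak R^*\le\beta$. This holds even if the input space is a single point.*

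## 5 Directed Acyclic Hierarchies

Now let $G$ be a DAG with a single root. As in Goh and Jaillet (2016), a node may be on only if all its parents are on. Each node again divides its weight equally among its children, and a child adds up what it receives. Thus $c_j$ is still the probability that the random path visits $j$. The formula for $\ell$ is unchanged.

**Theorem 5.1.**

1. *Suppose we are given a DAG, an exclusion set, a number $\beta\in(0,1]$ and a weighted list of feasible labels with $R^*\le\beta$. A randomized polynomial-time algorithm finds $\hat y\in\mathcal Y$ with*
$$\mathbb E R(\hat y)\le\beta\big(\ln(1/\beta)+3\big).$$
2. *Assume $\mathrm{NP}\ne\mathrm{RP}$. There is a constant $C$ such that, for every sufficiently small fixed $\beta$, no such algorithm guarantees*
$$\mathbb E R(\hat y)\le\beta\big(\ln(1/\beta)-C\ln\ln(1/\beta)\big).$$
*This holds even with no exclusions, depth three, and a distribution supported on two labels.*

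The restriction to trees in Goh and Jaillet's linear formula for the loss is therefore essential. On DAGs the hierarchy constraints remain totally unimodular, but no constant approximation ratio is achievable unless $\mathrm{NP}=\mathrm{RP}$.

## 6 Conclusions and Future Work

Under the sibling-weighted Hierarchical loss, and assuming $\mathrm{NP}\ne\mathrm{RP}$, exact inference on trees extends neither to general exclusions nor to DAGs. With exclusions on a tree, the optimal guarantee is $\phi$, and reaching it requires more than the conditional risk function.

Two questions remain open. First, the best ratio for a decoder given the exact risk function lies between $6/5$ and $4/3$, and we have not determined it. Second, our hard trees become deeper as $\varepsilon\to0$, so a better curve may be achievable at each fixed depth.

## References

- Ailon, N., Charikar, M. and Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. *J. ACM* 55.
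- Bansal, N. and Khot, S. (2009). Optimal long code test with one free bit. *FOCS*.
- Bi, W. and Kwok, J. (2015). Bayes-optimal hierarchical multilabel classification. *IEEE Trans. Knowl. Data Eng.* 27.
- Braverman, M., Khot, S., Lifshitz, N. and Minzer, D. (2021). An invariance principle for the multi-slice, with applications. arXiv:2110.10725.
- Cesa-Bianchi, N., Gentile, C. and Zaniboni, L. (2006). Hierarchical classification: combining Bayes with SVM. *ICML*.
- Chlebík, M. and Chlebíková, J. (2008). Approximation hardness of dominating set problems in bounded degree graphs. *Inform. and Comput.* 206.
- Ciliberto, C., Rosasco, L. and Rudi, A. (2020). A general framework for consistent structured prediction with implicit loss embeddings. arXiv:2002.05424.
- Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13.
- Deng, J. et al. (2014). Large-scale object classification using label relation graphs. *ECCV*.
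- Goh, C. Y. and Jaillet, P. (2016). Structured prediction by conditional risk minimization. arXiv:1611.07096.
- Guruswami, V., Sachdeva, S. and Saket, R. (2015). Inapproximability of minimum vertex cover on k-uniform k-partite hypergraphs. *SIAM J. Discrete Math.* 29.
- Hochbaum, D. (1983). Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Appl. Math.* 6.
- Hochbaum, D., Megiddo, N., Naor, J. and Tamir, A. (1993). Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming* 62.
- Katona, G. O. H. (1972). A simple proof of the Erdős–Chao Ko–Rado theorem. *J. Combin. Theory B* 13.
- Khot, S. and Regev, O. (2008). Vertex cover might be hard to approximate to within 2−ε. *J. Comput. System Sci.* 74.
- Kumar, A., Manokaran, R., Tulsiani, M. and Vishnoi, N. (2011). On LP-based approximability for strict CSPs. *SODA*.
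- Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electron. J. Statist.* 9.
- Nemhauser, G. and Trotter, L. (1975). Vertex packings: structural properties and algorithms. *Math. Programming* 8.
- OpenAI (2026a). The Unique Games Theorem. Preprint, github.com/openai/math.
- OpenAI (2026b). The factor-two hardness threshold for Vertex Cover. Preprint, same repository.
- OpenAI (2026c). Hardness of finding large independent sets in three-colorable graphs. Preprint, same repository.
- Plaud, R., Perez-Lebel, A., Labeau, M., Saillenfest, A. and Bonald, T. (2025). To each metric its decoding: post-hoc optimal decision rules of probabilistic hierarchical classifiers. arXiv:2506.01552.
- Zhu, X. (2011). The fractional version of Hedetniemi's conjecture is true. *European J. Combin.* 32.

## Appendix A: Proofs

### A.1 Hardness results used

The *density* of a vertex set is the fraction of the vertices that it contains. Let $\iota(\Gamma)$ be the largest density of an independent set in a graph $\Gamma$. For every sufficiently small fixed $\gamma>0$, each of the following cases is NP-hard to distinguish from $\iota(\Gamma)\le\gamma$.

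- **(H1)** $\iota(\Gamma)\ge\frac12-\gamma$.
- **(H2)** $\Gamma$ has two disjoint independent sets, each of density at least $\frac12-\gamma$.
- **(H3)** $\Gamma$ is 3-colorable.

Khot and Regev (2008) derived (H1), and Bansal and Khot (2009) derived (H2), from the Unique Games Conjecture. That conjecture is proved in OpenAI (2026a), and OpenAI (2026b) proves (H1) directly. Statement (H3) is proved in OpenAI (2026c). It also follows from the Rich 2-to-1 Games Conjecture (Braverman et al., 2021, Corollary 1.19). A reader who prefers not to rely on the preprints can take our tree lower bounds as conditional on these conjectures.

For DAGs we use a theorem of Chlebík and Chlebíková (2008).

- **(H4)** There is a constant $C_0$ such that, for every sufficiently large fixed $\Delta$, minimum dominating set in graphs of maximum degree at most $\Delta$ is NP-hard to approximate within $\ln\Delta-C_0\ln\ln\Delta$.

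### A.2 The curve $\phi$

For $r\in[0,\frac12]$, define

$$
N_r=1+2r-r^2,\qquad g_r(\beta)=\frac{1-2r+4r\beta}{N_r},
$$
$$
A_r=\frac{r^2}{1+r^2},\qquad B_r=\frac r{1+r^2},\qquad \beta_r=1-\frac{A_r+B_r}2 .
$$

Expanding the squares verifies, for all real $A$ and $B$, the identity

$$
2r(1-r)A+(1+r^2)(A^2+B^2)-2r(A+B)+r^2=(A-rB)^2+(rA+B-r)^2.\tag{3}
$$

**Lemma A.1.** *On $[0,1]$ we have $\phi=\min_{0\le r\le1/2}g_r$, and $\phi(\beta_r)=1-A_r$. In particular, $\phi$ is concave, nondecreasing and $\frac87$-Lipschitz.*

*Proof.* Let $\psi=\min_rg_r$. Evaluate (3) with parameter $r'$ at $(A_r,B_r)$. Since $A_r^2+B_r^2=A_r$, the left side equals

$$
N_{r'}\big(g_{r'}(\beta_r)-(1-A_r)\big).
$$

The right side is nonnegative and vanishes at $r'=r$. Hence $\psi(\beta_r)=1-A_r$.

As $r$ increases from $0$ to $\frac12$, $\beta_r$ decreases continuously from $1$ to $\frac7{10}$. Moreover,

$$
4\beta_r-3=\frac{1-2r-r^2}{1+r^2},\qquad 4\big(\psi(\beta_r)-\beta_r\big)+1=\frac{1+2r-r^2}{1+r^2}>0 .
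$$

The squares of these two numbers sum to $2$. So $\psi=\phi$ on $[\frac7{10},1]$.

On $[0,\frac7{10}]$, the concave function $\psi$ is at most $g_{1/2}(\beta)=\frac87\beta$, with equality at both endpoints. It therefore equals $\frac87\beta$ throughout. Finally, every slope $4r/N_r$ lies in $[0,\frac87]$. ∎

### A.3 Proof of Theorem 3.1

*Feasibility.* The vectors $y^-\le y^+$ lie in $\mathcal Y_0$, which is closed under $\vee$ and $\wedge$. Let $u\in\mathcal Y$ and $\{j,k\}\in\mathcal E$. If $y^-_j=1$, then $z_k\le1-z_j<\theta$, so $[u]_k\le y_k^+=0$. The case $y_k^-=1$ is symmetric. In the remaining case, $[u]_j+[u]_k\le u_j+u_k\le1$.

Thus $[u]\in\mathcal Y$, and in particular $y^-=[0]\in\mathcal Y$. The vector $\mathbf 1(p>\frac12)$ lies in $\mathcal Y$ because $p\in\mathcal Z$. All steps take polynomial time.

*The two endpoints.* If $\theta$ is uniform on $(0,\frac12)$, then $\frac12(y^-+y^+)$ has mean $z$. So the chosen pair satisfies $F(y^-,p)+F(y^+,p)\le2v(p)$. For a path $\pi$, put

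$$
t^\pm=\tau_\pi(y^\pm),\qquad A=\delta_{\pi,t^-}(p),\qquad B=\delta_{\pi,t^+}(p).
$$

Then

$$
\mathbb E_\pi(A+B)\ge2(1-v(p)).\tag{4}
$$

The level of $[u]$ on $\pi$ is $\tau_\pi(u)$ clipped to the interval $[t^-,t^+]$.

*Sample rounding.* Let $U$ equal $y^{(i)}$ with probability $w_i$, so that $\mathbb P(\tau_\pi(U)=t)=\delta_{\pi,t}(p)$. Let $S$ be the expected accuracy of $[U]$ on $\pi$. We claim that for every $r\in[0,\frac12]$,

$$
2r(1-r)A+(1+r^2)S\ge2r(A+B)-r^2.\tag{5}
$$

If $t^-<t^+$, then $[U]$ has level $t^-$ with probability at least $A$, and level $t^+$ with probability at least $B$. Hence $S\ge A^2+B^2$, and (5) follows from (3). If $t^-=t^+$, then $A=B=S$, and the left side of (5) exceeds the right side by $(1-2r)A+r^2(1-A)\ge0$.

The two coefficients on the left of (5) are nonnegative and sum to $N_r$. The average accuracy of $\hat y$ is at least both $\mathbb E_\pi A$ and $\mathbb E_\pi S$. Averaging (5) and using (4) gives

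$$
N_r\big(1-F(\hat y,p)\big)\ge4r(1-v(p))-r^2 .
$$

This says that $F(\hat y,p)\le g_r(v(p))$. Minimizing over $r$ and applying Lemma A.1 proves the bound.

*Majority rounding.* Let $u=\mathbf 1(p>\frac12)$, and let $S$ now be the accuracy of $[u]$ on $\pi$. If $B>\frac12$, then $p_{j_{t^+}}\ge B>\frac12$ and $p_{j_{t^++1}}\le1-B<\frac12$. In that case $\tau_\pi(u)=t^+$ and $S=B$. Therefore $S\ge2B-1$ whatever the value of $B$. By (4),

$$
3\big(1-F(\hat y,p)\big)\ge\mathbb E_\pi(2A+S)\ge2\,\mathbb E_\pi(A+B)-1\ge3-4v(p).\qquad∎
$$

### A.4 Proof of Theorem 3.2

*Parameters.* By Lemma A.1 and continuity, there are rationals $r=K/M\in(0,\frac12]$ and $\omega\in(0,1]$ with

$$
\omega\beta_r<\beta,\qquad \omega(1-A_r)>\phi(\beta)-\varepsilon .
$$

Indeed, for $\beta\le\frac7{10}$ take $r=\frac12$ and $\omega$ slightly below $\frac{10}7\beta$. Otherwise take $\omega=1$ and $\beta_r$ slightly below $\beta$. Write $A=A_r$ and $B=B_r$, so that $B=r(1-A)$ and $A=rB$. Choose a small $\gamma>0$ and an integer $L$ such that

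$$
\omega\beta_r+\gamma\le\beta,\qquad \omega(1-A)-1/L-M^2\gamma>\phi(\beta)-\varepsilon .
$$

Let $\Gamma$ be an instance of (H1) with $n$ vertices. Taking a constant number of disjoint copies, which preserves $\iota$, we may assume that $n/\omega$ is an integer.

*The tree.* The root has $n/\omega$ children. One child, called a *hub*, corresponds to each vertex $\xi$ of $\Gamma$. The others are *padding* leaves. Below each hub are $M$ chains of $L$ nodes, indexed by $i\in\mathbb Z_M$. Let $e_{\xi,i}$ be the last node of chain $i$ below hub $\xi$. The random path visits a hub with probability $\omega$.

Call $i,i'\in\mathbb Z_M$ *far* if their cyclic distance is at least $K$. Make $e_{\xi,i}$ and $e_{\xi',i'}$ exclusive exactly when $\xi,\xi'$ are adjacent and $i,i'$ are far.

*The labels.* The root is always on, and padding leaves are always off. With probability $A$, nothing else is on. Otherwise, choose independently and uniformly an arc $J$ of $K$ consecutive residues and a number $t\in\{0,\dots,L-1\}$. Turn on all hubs, all chains with index in $J$, and the first $t$ nodes of every other chain.

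These labels are feasible because $J$ contains no far pair. Their distribution is the empirical distribution of a list of length $m=(M^2+K^2)L$. On a path through a hub, level $1$ has probability $A$, level $L+2$ has probability $r(1-A)=B$, and every other level has probability at most $1/L$.

*Completeness.* Suppose that $I$ is an independent set of density at least $\frac12-\gamma$. Turn on the root and the entire subtrees of the hubs in $I$. This output is feasible, and it has accuracy one on padding paths. On hub paths its average accuracy is at least

$$
A+(\tfrac12-\gamma)(B-A)\ge\tfrac12(A+B)-\gamma .
$$

So $R^*\le\omega\beta_r+\gamma\le\beta$.

*Soundness.* A subset of $\mathbb Z_M$ with no far pair has at most $K$ elements; this is Katona's lemma. To see it, rotate the set so that it contains $0$. Its other elements then lie in the $K-1$ pairs $\{i,i-K\}$ with $1\le i<K$. Each of these pairs is far, since $M\ge2K$, so it contributes at most one element.

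Suppose that $\iota(\Gamma)\le\gamma$, and let $y\in\mathcal Y$. Call $\xi$ *overfull* if more than $K$ of the nodes $e_{\xi,i}$ are on. For a fixed far pair $i,i'$, the vertices $\xi$ with both $e_{\xi,i}$ and $e_{\xi,i'}$ on form an independent set. By the lemma, every overfull vertex belongs to one of these sets. So the overfull vertices have density at most $M^2\gamma$.

Consider any other vertex $\xi$. If its hub is off, the accuracy on its paths is at most $A$. If its hub is on, the average accuracy on its paths is at most $rB+1/L=A+1/L$. Therefore

$$
R(y)\ge\omega\big(1-A-1/L-M^2\gamma\big)>\phi(\beta)-\varepsilon.\qquad∎
$$

### A.5 Proof of Theorem 3.3

*Part 1.* The true mean label lies in $\mathcal Z$, so projection gives $\|F(\cdot,p)-\hat R\|\le\eta$. Hence $\|F(\cdot,p)-R\|\le2\eta$ and $v(p)\le R^*+2\eta$. Theorem 3.1 yields

$$
R(\hat y)\le\tfrac43(R^*+2\eta)+2\eta=\tfrac43R^*+\tfrac{14}3\eta.\tag{6}
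$$

Also $R(\hat y)\le1$, by Proposition 2.1.

For the other parts, we first put the two graph problems in a common form.

**Lemma A.2.** *Let $\gamma>0$ be sufficiently small, and let $(q,\zeta)$ be either $(2,2\gamma)$ or $(3,0)$. It is NP-hard to distinguish the following cases.*

- *Yes: $\Gamma$ has $q$ disjoint independent sets whose union has density at least $1-\zeta$. This union contains an independent set $I$ of density at least $\frac12-\gamma$ in $\Gamma$.*
- *No: $\iota(\Gamma)\le2\gamma$.*

*Proof.* For $q=2$ this follows from (H2). For $q=3$, apply the reductions (H1) and (H3) to the same formula, obtaining graphs $\Gamma_1$ and $\Gamma_2$. Let $\Gamma$ be their tensor product, in which $(a,b)\sim(a',b')$ exactly when $a\sim a'$ and $b\sim b'$. In the yes case, pull back the large independent set from $\Gamma_1$ and the coloring from $\Gamma_2$.

For the no case we use Zhu's splitting argument. Let $W$ be independent in $\Gamma$. Let $W'$ consist of those $(a,b)\in W$ for which there is no $(a',b)\in W$ with $a'\sim a$. For each fixed $b$, the slice of $W'$ is independent in $\Gamma_1$.

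For each fixed $a$, the slice of $W\setminus W'$ is independent in $\Gamma_2$. Otherwise there would be $(a,b),(a,b')\in W\setminus W'$ with $b\sim b'$. There is some $(a',b)\in W$ with $a'\sim a$, and it would be adjacent to $(a,b')$. Thus $W$ has density at most $\iota(\Gamma_1)+\iota(\Gamma_2)\le2\gamma$. ∎

*Parts 2 and 3.* Take $q=2$ for part 2 and $q=3$ for part 3. Suppose that a decoder attains $\rho<\min\{1,\frac{2q}{2q-1}\beta\}$. Choose a rational $\omega$ strictly between these two numbers. Put $\sigma=(\omega-\rho)/4$ and $L=\lceil1/\sigma\rceil$. Choose $\gamma>0$ so small that

$$
2\gamma\le\sigma,\qquad \omega\Big(1-\frac1{2q}\Big)+\gamma\le\beta,\qquad \zeta\le\eta .
$$

In part 3 the last condition holds because $\zeta=0$.

Take a graph $\Gamma$ from Lemma A.2, with $n$ vertices. As before, we may assume that $n/\omega$ is an integer. Attach to a root one chain of $L$ nodes for each vertex, together with $n/\omega-n$ padding leaves. Make the ends of two chains exclusive when their vertices are adjacent.

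Define a vector $\bar p$ as follows. It is $1$ at the root and $0$ at padding leaves. On every chain path it gives probability $1/q$ to level $L+1$, and probability $(1-1/q)/L$ to each of the levels $1,\dots,L$. We give the decoder the function $\hat R=F(\cdot,\bar p)$. Computing it requires no knowledge of the independent sets.

For $y\in\mathcal Y$, the vertices whose chain ends are on form an independent set. Let $\mu(y)$ be its density. Then

$$
\hat R(y)\ge\omega-1/L-\mu(y).\tag{7}
$$

In the yes case, consider the following label distribution. Choose one of the $q$ independent sets uniformly, and turn on its chains completely. Stop every other chain at a uniform level in $\{1,\dots,L\}$. Keep the root on and the padding leaves off. These labels are feasible.

Their level probabilities agree with those of $\bar p$, except on the chains of vertices outside the union. So $\|\hat R-R\|\le\zeta\le\eta$. Turning on the root and the chains of $I$ shows that

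$$
R^*\le\omega\Big(1-\frac{1/2-\gamma}q\Big)\le\beta .
$$

The decoder's guarantee therefore applies, and $\mathbb E\hat R(\hat y)\le\rho+\zeta$. By (7),

$$
\mathbb E\mu(\hat y)\ge\omega-\rho-1/L-\zeta\ge2\sigma .
$$

Since $\mu\le1$, we have $\mu(\hat y)>\sigma$ with probability at least $\sigma$. In the no case, every feasible $y$ has $\mu(y)\le2\gamma\le\sigma$. Repeating the decoder thus solves an NP-hard problem with one-sided error, and $\mathrm{NP}=\mathrm{RP}$. ∎

### A.6 Proofs of Theorem 4.1 and Corollary 4.2

Integrating (6) over $x$ gives the bound for majority rounding.

For sample rounding, write $R^*(x)=\min_{y\in\mathcal Y}R(y|x)$. We have $F(\cdot,p)=\hat R(\cdot|x)$, so $v(p)\le R^*(x)+\eta(x)$. By Theorem 3.1 and Lemma A.1,

$$
R(\hat y|x)\le\phi(v(p))+\eta(x)\le\phi(R^*(x))+\tfrac{15}7\eta(x).
$$

Integrate over $x$ and use the concavity of $\phi$.

For (2), regard $\delta(y)=(\delta_{\pi,t}(y))_{\pi,t}$ as a vector with the inner product $\langle f,g\rangle=\mathbb E_\pi\sum_tf_{\pi,t}g_{\pi,t}$. It is a unit vector for every $y\in\mathcal Y_0$. By Proposition 2.1,

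$$
\hat R(y|x)-\sum_iw_i(x)R(y|x^{(i)})=-\Big\langle\delta(y),\ \sum_iw_i(x)\big(\delta(y^{(i)})-\mathbb E[\delta(Y)\mid X=x^{(i)}]\big)\Big\rangle .
$$

Given the inputs, the summands on the right are independent and centered. Their sum therefore has expected squared norm at most $\|w(x)\|_2^2$. The Cauchy–Schwarz and triangle inequalities give (2). ∎

For the corollary, apply Theorem 3.2 with $\varepsilon/2$, and run the learner on samples from the given list. The risk of its prediction can be computed exactly. In the yes case, Markov's inequality shows that this risk is at most $\phi(\beta)-\frac34\varepsilon$ with probability at least $\varepsilon/4$. In the no case it always exceeds $\phi(\beta)-\varepsilon/2$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### A.7 Proof of Theorem 5.1

Let $\partial y$ be the set of nodes that are off in $y$ and whose parents are all on. For $y,y'$ satisfying the hierarchy constraints, node $j$ is penalized exactly when $j\in\partial y$ and $y'_j=1$, or $j\in\partial y'$ and $y_j=1$. Put $p_j=\mathbb P(Y_j=1)$ and $f_j=\mathbb P(j\in\partial Y)$. Then

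$$
R(y)=\sum_{j\in\partial y}c_jp_j+\sum_jc_jf_jy_j.\tag{8}
$$

A path meets $\partial Y$ at most once, so $\sum_jc_jf_j\le1$.

*Part 1.* We use the standard randomized rounding for set cover. Solve

$$
\min_{\alpha,z\in[0,1]^d}\ \sum_jc_j(p_j\alpha_j+f_jz_j)\quad\text{subject to}\quad z_j+\sum_{k\in\mathcal Q(j)\cup\{j\}}\alpha_k\ge1\quad\text{for all }j .
$$

Every $y\in\mathcal Y$ gives a feasible point $(\mathbf 1_{\partial y},y)$ of cost $R(y)$. So the optimum is at most $\beta$.

Let $T=\lfloor\ln(1/\beta)\rfloor+2$. Mark each node $k$ independently with probability $\min\{1,T\alpha_k\}$. Set $y_j=1$ exactly when neither $j$ nor any ancestor of $j$ is marked. Then every node of $\partial y$ is marked, and by convexity of the exponential,

$$
\mathbb P(y_j=1)\le e^{-T(1-z_j)}\le z_j+e^{-T}.
$$

Draw an independent label $U$ and return $\hat y=y\wedge U$, which is feasible. We have $\partial\hat y\subseteq\partial y\cup\{j\in\partial U:y_j=1\}$. Using (8), $p_j\le1$ and $T\ge2$, we obtain

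$$
\mathbb E R(\hat y)\le T\sum_jc_jp_j\alpha_j+2\sum_jc_jf_j(z_j+e^{-T})\le T\beta+2e^{-T}\le\beta\big(\ln(1/\beta)+3\big).
$$

*Part 2.* Put $\Lambda=\ln(1/\beta)$ and $\Delta=\lfloor1/(4\beta\Lambda)\rfloor-1$. Let $\Gamma$ have $n$ vertices, maximum degree at most $\Delta$, and domination number $g$. Then $g\ge n/(\Delta+1)\ge4n\beta\Lambda$. We may treat $g$ as known, by trying all values and keeping the smallest dominating set found. Put $N=\lceil g/(4n\beta)\rceil$ and $\kappa=1/(4nN)$.

Construct the following DAG.

- The root $s$ has $2N$ children: two nodes $a$ and $b$, and $2N-2$ padding leaves.
- Node $a$ has $2n$ children: a node $u_\xi$ for each vertex $\xi$, and $n$ padding leaves.
- Node $b$ has $n$ children: a leaf $e_\xi$ for each vertex $\xi$.
- There is also an arc from $u_{\xi'}$ to $e_\xi$ whenever $\xi'=\xi$ or $\xi'\sim\xi$.

The weights satisfy $c_a=c_b=2n\kappa$, $c_{u_\xi}=\kappa$ and $c_{e_\xi}\ge2\kappa$. There are two equally likely labels. Both have $s,a,b$ and all $u_\xi$ on, and all padding leaves off. One has every $e_\xi$ on, and the other has every $e_\xi$ off.

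Given a dominating set $D$, turn on exactly $s,a,b$ and the nodes $u_\xi$ with $\xi\notin D$. By (8), the risk is $\kappa|D|$. Hence $R^*\le\kappa g\le\beta$.

Conversely, every feasible $y$ yields a dominating set of size at most $R(y)/\kappa$. If one of $s,a,b$ is off, then $R(y)\ge2n\kappa$, and we take all vertices. Otherwise, take the vertices $\xi$ with $u_\xi$ off, each of which contributes $\kappa$ to the risk. Then add every vertex $\xi$ that they leave undominated. For such a vertex, all parents of $e_\xi$ are on, so $e_\xi$ contributes $c_{e_\xi}/2\ge\kappa$ whichever value it takes.

Suppose that an algorithm guarantees expected risk at most $\rho\beta$, where $\rho=\Lambda-(C_0+2)\ln\Lambda$. It yields a dominating set of expected size at most

$$
4nN\beta\rho\le\rho(g+4n\beta)\le\rho g(1+1/\Lambda)\le(\rho+1)g .
$$

Markov's inequality and repetition give a $(\rho+2)$-approximation with high probability. Since $\ln\Delta=\Lambda-\ln\Lambda-O(1)$, we have $\rho+2<\ln\Delta-C_0\ln\ln\Delta$ for all sufficiently small $\beta$. By (H4), $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎
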